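# A sharp lower bound on consensus times in fully connected societies with binary synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neirotti's replica analysis of a fully connected society of $M$ perceptrons predicts full consensus at a finite volume of information $\alpha_d$, except at infinite temperature or critical interaction. With the spherical synapses used there, this is impossible at positive temperature. We keep the energy and the issues, take synapses equal to $\pm1$, and study the equilibrium as the length of the issues tends to infinity. We determine $\alpha_d$ up to absolute constants for every $M\ge2$, inverse temperature $0<\beta<\infty$ and interaction $H\ge0$. When $\beta$ is bounded away from zero, $M\to\infty$ and $\beta|1-H|\to0$, our lower and upper bounds agree asymptotically. In that limit $\alpha_d\sim\frac14\sqrt{\pi M\log2}$ at $H=1$, with an explicit crossover to $\alpha_d\approx0.589\,(\beta|1-H|)^{-1/3}$. The delay is caused by exceptional cells of the binary perceptron, the largest of which has entropy asymptotic to $\pi(\log2)^2/(16\alpha^2)$ at large load $\alpha$.

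---

In this letter we ask how early a fully connected society of adaptive agents can reach full consensus. Neirotti [1] argued that this happens after a finite volume of information, in favor of a social rule $B$ for weak interactions and against it for strong ones. We prove this picture for binary synapses and find the obstruction that keeps the consensus time from being shorter. As in [1], time is the volume of information presented to a society in equilibrium.

Issues $\xi_1,\xi_2,\dots$ are independent and uniform in $\Sigma=\{\pm1\}^N$, with $N$ odd to avoid ties. The first $P=\lceil\alpha N\rceil$ are presented. The opinion of a synaptic vector $J$ on $\xi$ is $\operatorname{sgn}(J\cdot\xi)$, and the social rule is $B=(1,\dots,1)$. Let $u_{a\mu}\in\{0,1\}$ indicate that agent $a$, with vector $J_a$, disagrees with $B$ on $\xi_\mu$. The energy of [1] is
$$E=\sum_{\mu=1}^P\sum_{a=1}^M u_{a\mu}\Big[1-\eta_0\sum_{b\ne a}u_{b\mu}\Big],\qquad\eta_0\ge0 .$$
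We put
$$H=(M-1)\eta_0,\qquad h=\beta|1-H|,\qquad K=\beta H .$$
The parameter used in [1] is $H_0=M\eta_0$, so $H=H_0(1-1/M)$.

Let $n(J,J')$ count the presented issues on which $J$ and $J'$ disagree. Since $2uu'=u+u'-|u-u'|$ on $\{0,1\}^2$, up to an additive constant we have
$$\beta E=h\sum_a n(J_a,B^*)+\frac K{M-1}\sum_{a<b}n(J_a,J_b),\tag{1}$$
where $B^*=B$ for $H\le1$ and $B^*=-B$ for $H>1$. We use (1) to define the Gibbs weights $e^{-\beta E}$ and their total $Z$.

Full consensus in [1] means $W=1$, where $W$ is the mean of $J_a\cdot J_b/N$ over pairs of distinct agents. Let $N\to\infty$ with all other parameters fixed. We call the society

- *unanimous* if the Gibbs probability of $J_1=\dots=J_M$ tends to 1 in probability;
- *divided* if, for some $\zeta>0$ independent of $N$, the Gibbs probability of $W\le1-\zeta$ tends to 1 in probability.

Let $\alpha_d^-$ be the supremum of those $a$ for which the society is divided at every $\alpha<a$. Let $\alpha_d^+$ be the infimum of those $a$ for which it is unanimous at every $\alpha>a$.

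The calculation in [1] uses spherical synapses, for which $\alpha_d^-=\infty$ whenever $\beta<\infty$. Indeed, by (1) the Gibbs density is at most $e^{(h+K)MP}$. The event $W>1-\zeta$ forces $J_1\cdot J_2/N>1-M^2\zeta$, so for small $\zeta$ it has uniform measure at most $(2M^2\zeta)^{(N-1)/2}$. The product tends to zero if $\zeta$ is small enough. **From now on $J_a\in\Sigma$**, so the agents have the same kind of synapses as $B$. This is our only change to the model.

A single binary perceptron is known to identify its teacher at a finite load. Gardner and Derrida [2] gave a first moment bound, Györgyi [3] predicted the threshold $1.245$, and rigorous results appear in [4,5]. The closest work to ours is that of Weigt and Engel [6]. They studied the *cells*, that is, the classes of vectors with identical opinions on all presented issues. Their moment $\sum_{\text{cells}}|\text{cell}|^M$ is our $Z$ at $H=1$ and $\beta=\infty$. Using replicas and numerical solutions, they found a transition to cells containing one vector, and an instability of replica symmetry at high moments. Perceptrons coupled through their weights, rather than their opinions, are studied in [7,8]. We know of no earlier determination of the asymptotics below.

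**Theorem 1.** *There are absolute constants $c,C>0$ such that, for binary synapses and all $M\ge2$, $0<\beta<\infty$, $H\ge0$,*
$$cT\le\alpha_d^-\le\alpha_d^+\le CT,\qquad T=1+\frac1{h+K}+\min\{\sqrt M,\,h^{-1/3}\}.$$
*If $\alpha\ge CT$ and $hM\alpha\ge C$, the Gibbs probability that every agent equals $B^*$ tends to 1 in probability.*

To state the sharp result, define for $0\le r\le1$ and $y\ge0$
$$S(r)=-r\log r-(1-r)\log(1-r),\qquad\theta(r)=\frac2\pi\arcsin\sqrt r,$$
$$F(y)=\max_r\,[S(r)-y\theta(r)],\qquad X(y)=\inf_{0<r<1}\frac{F(y)+y\theta(r)}{S(r)^2}.$$
The function $F$ is the high temperature free entropy of one perceptron [9]. We show below that
$$\frac{\pi M}{16\alpha_*^2}=X(hM\alpha_*)\tag{2}$$
has a unique solution, and that $\alpha_*\asymp\min\{\sqrt M,h^{-1/3}\}$ with absolute constants.

**Theorem 2.** *For $0<\varepsilon<1$ and $\beta_0>0$ there is $a_0$ such that, for binary synapses, $\beta\ge\beta_0$ and $\alpha_*\ge a_0$,*
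$$(1-\varepsilon)\alpha_*\le\alpha_d^-\le\alpha_d^+\le(1+\varepsilon)\alpha_* .$$
*Moreover, with $A=\max_rS(r)^2/\theta(r)\approx1.043$,*
$$\alpha_*=\tfrac14\sqrt{\pi M\log2}\quad\text{if }H=1,\qquad\alpha_*=\Big(\frac{\pi A}{16h}\Big)^{1/3}\quad\text{if }Mh^{2/3}\ge6 .$$

**Theorem 3.** *For $\varepsilon>0$ and $\alpha\ge\alpha_0(\varepsilon)$, with probability tending to 1 the size $V$ of the largest cell in $\Sigma$ satisfies*
$$\Big|\frac{16\alpha^2}{\pi(\log2)^2}\,\frac{\log V}N-1\Big|\le\varepsilon .$$

Throughout the proofs we write
$$g=hM,\qquad y=g\alpha,\qquad x=x(\alpha)=\frac{\pi M}{16\alpha^2},\qquad L=\log\alpha .$$
Equation (2) expresses a competition. Unanimous configurations have free entropy close to $F(y)$. At Hamming distance $rN$ from $B^*$ there are cells of entropy close to $\pi S(r)^2/(16\alpha^2)$. A society spread over such a cell pays no interaction energy and has free entropy close to $xS(r)^2-y\theta(r)$. Some value of $r$ wins exactly when $x>X(y)$.

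We abbreviate "with probability tending to 1 as $N\to\infty$" to w.h.p. The symbols $o_N(1)$ and $o(N)$ refer to that limit. The symbol $o(1)$ refers to the subsequent limit $\alpha\to\infty$.

*Preliminary estimates:* The inequalities $F(y)+y\theta(r)\ge S(r)$ and $0\le F\le\log2$, together with the choice $r=1/2$, give
$$\max\Big\{\frac1{\log2},\frac yA\Big\}\le X(y)\le\frac{\log2+y/2}{(\log2)^2}.\tag{3}$$
Also $S(r)\le r\log(e/r)\le2\sqrt r\le\pi\theta(r)$. Hence $F(y)=0$ and $X(y)=y/A$ for $y\ge\pi$.

The infimum defining $X(y)$ is attained at some $r\le1/2$ with $S(r)\ge s_0$, where $s_0>0$ is absolute. For $y\le\pi$ this follows from (3), because the ratio is at least $1/S(r)$. For $y\ge\pi$ take a maximizer of $S^2/\theta$. In particular $X$ is continuous.

It is also nondecreasing. Let $y'<y$, let $r\le1/2$ attain $X(y)$, and let $r'\le1/2$ attain $F(y')$. If $r'>r$, then $X(y')\le1/S(r')\le1/S(r)\le X(y)$. If $r'\le r$, then $F(y)\ge F(y')-(y-y')\theta(r')$, whence $F(y)+y\theta(r)\ge F(y')+y'\theta(r)$ and again $X(y)\ge X(y')$.

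Thus (2) has a unique solution, and (3) gives its order of magnitude. The two formulas in Theorem 2 follow from $X(0)=1/\log2$ and $X(y)=y/A$ for $y\ge\pi$. For the second, $A\ge2(\log2)^2$ and $Mh^{2/3}\ge6$ ensure $hM\alpha_*\ge\pi$.

Let $p_k$ be the probability that two vectors at Hamming distance $k$ disagree on an issue. Then $p_k=\mathbb P(|U_k|>|U'_{N-k}|)$, where $U_k$ and $U'_{N-k}$ are independent sums of $k$ and $N-k$ random signs. For large $N$,
$$\max_k|p_k-\theta(k/N)|=o_N(1),\qquad p_k\ge2e^2c_1\sqrt{k/N},\tag{4}$$
with an absolute $c_1\in(0,1)$. The first statement is the central limit theorem, and it implies the second for $k>N/2$. For $1\le k\le N/2$ we have $\mathbb P(|U_k|\ge\sqrt k)\ge c$, and Stirling's formula gives $\mathbb P(|U'_{N-k}|<\sqrt k)\ge c\sqrt{k/N}$. The case $k=1$ uses that $N$ is odd.

Write $r_JN$ for the Hamming distance from $J$ to $B^*$. Hoeffding's inequality, (4) and a union bound show that w.h.p.
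$$|n(J,B^*)-\alpha N\theta(r_J)|\le2\sqrt\alpha\,N\qquad\text{for all }J\in\Sigma.\tag{5}$$

**Lemma 4.** *For $0<r\le1/2$, a Euclidean ball in $\mathbb R^N$ of squared radius $4r(1-r)N$ contains at most $e^{NS(r)}$ points of $\Sigma$.*

*Proof.* Let $J$ be uniform on those points, with coordinate means $m_i$. Its total variance is at most the squared radius, so $N^{-1}\sum_im_i^2\ge(1-2r)^2$. Its entropy is at most $\sum_if(m_i^2)$, where
$$f(u)=S\Big(\frac{1-\sqrt u}2\Big)=\log2-\sum_{j\ge1}\frac{u^j}{2j(2j-1)}.$$
This function is concave and decreasing, so Jensen's inequality gives the claim. ∎

We shall apply the central limit theorem to the fields $J_i\cdot\xi/\sqrt N$ of a fixed number of vectors in $\Sigma$. The resulting bounds are uniform in the vectors. Along any subsequence on which their normalized Gram matrix converges, the fields have the corresponding Gaussian limit. We use lower bounds for open events and upper bounds for closed events.

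*Construction of a large cell:* We find a vector with a margin on almost all issues and then perturb it. The idea that margins produce dense clusters appears in [10,11]. The two-sided margin constraint is the $u$-function perceptron of [12]. Adding constraints one at a time, controlled by moments of the fraction removed, follows Talagrand [13].

**Proposition 5.** *Let $\varepsilon>0$, $\alpha\ge\alpha_0(\varepsilon)$, $r\le1/2$ and $S(r)\ge s_0$. W.h.p. some cell contains a set $\mathcal C$ such that*
$$\frac{\log|\mathcal C|}N\ge(1-\varepsilon)\frac{\pi S(r)^2}{16\alpha^2},\qquad\theta(r_J)\le\theta(r)+\frac1\alpha\quad\text{for all }J\in\mathcal C .$$

*Proof.* Fix a small $\delta\in(0,1/2)$, and put $s=S(r)$ and $w=(1-\delta)\sqrt{\pi/2}\,s/\alpha$. Note that $w\le1/\alpha$.

Let $\mathcal A_0$ be the Hamming sphere of radius $\lfloor rN\rfloor$ about $B^*$, so that $\log|\mathcal A_0|=sN-o(N)$. At step $\mu$, let $f_\mu$ be the fraction of $J\in\mathcal A_{\mu-1}$ with $|J\cdot\xi_\mu|\le w\sqrt N$. If $f_\mu\le1/2$, remove these vectors to obtain $\mathcal A_\mu$. Otherwise *skip* the issue and remove nothing. Stop if the size falls below $e^{\delta sN/2}$, and set the later $f_\mu$ to zero.

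Before stopping,
$$\mathbb E[f_\mu\mid\text{past}]\le(1-\delta)s/\alpha+o_N(1).$$
For the higher moments, choose $r'<1/2$ with $S(r')=\delta s_0/4$ and put $v=\sqrt{r'(1-r')}$. In a subspace of dimension at most three, the ball of radius $\sqrt N$ has a $v\sqrt N$-net of size at most $(3/v)^3$. By Lemma 4, at most $(3/v)^3e^{\delta s_0N/4}$ points of $\Sigma$ lie within $v\sqrt N$ of that subspace.

Now sample $j\le4$ independent uniform vectors from $\mathcal A_{\mu-1}$. With probability $1-o_N(1)$, each is farther than $v\sqrt N$ from the span of its predecessors. Their limiting Gaussian fields then have successive conditional variances at least $v^2$. Therefore
$$\mathbb E[f_\mu^j\mid\text{past}]\le(w/v)^j+o_N(1)\le2(v\alpha)^{-j}.$$

Each step lowers the logarithm of the size by at most $f_\mu+f_\mu^2$. By Azuma's inequality, w.h.p. the total loss is at most
$$\big[(1-\delta)s+2/(v^2\alpha)+o_N(1)\big]N\le(1-2\delta/3)sN$$
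for large $\alpha$, so the process never stops. Since $\mathbf 1_{f>1/2}\le16f^4$, w.h.p. at most $33v^{-4}\alpha^{-3}N$ issues are skipped. Choose $J\in\mathcal A_P$.

For a fixed vector, the number of issues with $|J\cdot\xi_\mu|\le2w\sqrt N$ is binomial with mean at most $1.4N$. It exceeds $10N$ with probability at most $(0.14e)^{10N}$. So w.h.p. it is at most $10N$ for every vector in $\Sigma$, including ours.

Fix the issues, and form $J'$ by flipping each coordinate of $J$ independently with probability
$$d=\frac{w^2}{16(1+\delta)L}.$$
If $|J\cdot\xi|=u\sqrt N$, the Berry–Esseen theorem bounds the probability that the opinion on $\xi$ changes by $\exp[-(1-2d)^2u^2/(8d)]+o_N(1)$. The exponential is at most $\alpha^{-2-\delta}$ for $u>w$ and at most $\alpha^{-8}$ for $u>2w$. Hence, for large $\alpha$,
$$N^{-1}\mathbb E\,n(J,J')\le10\alpha^{-2-\delta}+\alpha^{-7}+33v^{-4}\alpha^{-3}+o_N(1)\le11\alpha^{-2-\delta}.$$

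With probability at least $1/3$, the vector $J'$ is at distance $dN+o(N)$ from $J$ and satisfies $n(J,J')\le22\alpha^{-2-\delta}N$. Each such outcome has probability $e^{-NS(d)+o(N)}$, so there are at least $e^{NS(d)-o(N)}$ of them. Their opinion strings lie in a Hamming ball of size $\exp[O(L\alpha^{-2-\delta})N]$. Let $\mathcal C$ consist of those with the most frequent string. Since $d\le\alpha^{-2}$,
$$S(d)\ge2Ld=\frac{(1-\delta)^2}{1+\delta}\,\frac{\pi s^2}{16\alpha^2}.$$
The size bound follows by taking $\delta$ small and then $\alpha$ large. Finally, $\pi\theta$ is the angle between two vectors, so $\theta(r_{J'})\le\theta(r)+\theta(d)+o_N(1)\le\theta(r)+1/\alpha$. ∎

*The lower bound on the consensus time:* If $W>1-\zeta$, every agent is within Hamming distance $M^2\zeta N$ of $J_1$. Sum over $J_1$ and discard the interaction in (1). Bounding the remaining term either by zero or by (5), we find that w.h.p. these configurations have total weight at most
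$$\exp\Big(N\big[\min\{\log2,\;F(y)+2g\sqrt\alpha\}+\omega(\zeta)+o_N(1)\big]\Big),\tag{6}$$
where $\omega(\zeta)=MS(M^2\zeta)+y\theta(M^2\zeta)\to0$ as $\zeta\to0$. The society is therefore divided whenever $N^{-1}\log Z$ exceeds the minimum in (6) by a positive constant w.h.p.

Let $\alpha_1=(1-\varepsilon)\alpha_*$, $y_*=g\alpha_*$ and $0<\alpha\le\alpha_1$. Choose $r$ attaining $X(y)$, and apply Proposition 5 to the first $\lceil\alpha_1N\rceil$ issues. The resulting set $\mathcal C$ also lies in one cell at load $\alpha$. Placing all agents in $\mathcal C$ and using (5) gives
$$N^{-1}\log Z\ge(1-\varepsilon)x(\alpha_1)S(r)^2-y\theta(r)-y/\alpha_1-2g\sqrt\alpha .$$
By (2) and monotonicity, $(1-\varepsilon)x(\alpha_1)=X(y_*)/(1-\varepsilon)\ge X(y)+\varepsilon X(y_*)$. Consequently
$$N^{-1}\log Z-F(y)-2g\sqrt\alpha\ \ge\ \varepsilon s_0^2X(y_*)-\frac{y_*}{\alpha_1}-\frac{4y_*}{\sqrt{\alpha_*}} .$$
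By (3), this is positive once $\alpha_*\ge a_0(\varepsilon)$. This proves the lower bound in Theorem 2, with no restriction on $\beta$.

Two simpler bounds complete the lower bound in Theorem 1. First, $Z\ge2^{NM}e^{-(h+K)MP}$, so the society is divided if $(h+K)\alpha<(\log2)/2$.

Second, at most $2^N/N$ vectors belong to cells of size at most $2^{N-P}/N$. By symmetry, the size of the cell of $J$ has the same law for every $J$. Hence w.h.p. the cell of $B^*$ is larger than $2^{N-P}/N$, and $Z\ge(2^{N-P}/N)^M$. The society is thus divided if $\alpha<1/2$. This also covers bounded $\alpha_*$, and $\alpha_d^-\ge cT$ follows.

*Large deviations of the local entropy:* To show that the construction is optimal, fix $\lambda>0$ and define
$$z(J)=\sum_{J'\in\Sigma}e^{-\lambda n(J,J')},\qquad\tau(J)=\frac{4\alpha}{\sqrt\pi}\sqrt{\frac{\log z(J)}N}.$$
Thus $M\log z(J)=x\tau(J)^2N$. The weight of the unanimous configurations, and the law of their common vector, are
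$$Z_==\sum_Je^{-gn(J,B^*)},\qquad\nu(J)=e^{-gn(J,B^*)}/Z_= .$$

Call $J'$ a *rival* of $J$ if it is at Hamming distance $k\ge1$ and $n(J,J')<c_1\alpha\sqrt{kN}$. Put $\rho(J)=\alpha\sqrt{k/N}$, where $k$ is the largest distance of a rival, and put $\rho(J)=0$ if there is none. Let $\psi(u)=u^2\log(e/u^2)$, which increases on $[0,1]$. Set $c_2=c_1/8$ and $C_0=24/c_1$. The next lemma adapts the first moment argument of [2,4].

**Lemma 6.** *Let $\alpha\ge C_0$, $\lambda\alpha\ge C_0$, and let $N$ be large. For every $t>0$,*
$$\mathbb P(\rho(J)\ge t)\le e^{-c_2tN}.$$
*If $g\le1$, the same bound holds for $\mathbb E\,\nu(\rho\ge t)$. The vectors other than $J$ and its rivals contribute at most $e^{-\sqrt N}$ to $z(J)$, and*
$$\log z(J)\le N\psi(\rho(J)/\alpha)+e^{-\sqrt N}.\tag{7}$$

*Proof.* Suppose $g\le1$, and let $\mathbb P_J$ be the law of the issues reweighted by $\nu(J)/\mathbb E\nu(J)$. Changing one issue changes $\nu(J)$ by a factor of at most $e^2$. So the conditional law of each issue, given the others, is at least $e^{-2}$ times the uniform law.

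By (4), under either $\mathbb P$ or $\mathbb P_J$, the count $n(J,J')$ at distance $j$ dominates a binomial variable with mean at least $2c_1\alpha\sqrt{jN}$. By Chernoff's bound, $J'$ is a rival with probability at most $e^{-c_1\alpha\sqrt{jN}/4}$. There are at most $e^{NS(j/N)}\le e^{2\sqrt{jN}}$ vectors at distance $j$. Summing over $j\ge\max\{1,t^2N/\alpha^2\}$ proves the tail bound under both laws. For the statement about $\nu$, use $\mathbb E\nu(\rho\ge t)=\sum_J\mathbb E\nu(J)\,\mathbb P_J(\rho(J)\ge t)$.

The non-rivals other than $J$ contribute at most $\sum_{j=1}^Ne^{(2-c_1\lambda\alpha)\sqrt{jN}}\le e^{-\sqrt N}$. A Hamming ball of radius $k$ has at most $(eN/k)^k$ points, which gives (7). ∎

To obtain the exact constant we need a many-point, asymptotic form of Kleitman's diameter theorem [14].

**Lemma 7.** *Fix $0<r<1/2$, $s>S(r)$, $\delta>0$ and an integer $m$. For large $N$, every subset of $\Sigma$ of size at least $e^{sN}$ contains $m$ points whose pairwise squared Euclidean distances are at least $[8r(1-r)-\delta]N$.*

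*Proof.* Take an integer $\ell\ge\max\{m,8/\delta\}$. By Lemma 4 we can choose, in order, any fixed number of points of the subset so that each has squared distance greater than $4r(1-r)N$ from the centroid of every nonempty set of its predecessors.

Color pairs by their squared distance, in intervals of length $\delta N/4$. The number of colors does not depend on $N$. If enough points were chosen, Ramsey's theorem gives $\ell+1$ of them with all squared distances in $[DN,(D+\delta/4)N]$, for some $D\le4$. Let $J$ be the last of these and $\bar J$ the centroid of the others. Then
$$4r(1-r)N<|J-\bar J|^2=\frac1\ell\sum_i|J-J_i|^2-\frac1{2\ell^2}\sum_{i,j}|J_i-J_j|^2\le\Big(\frac D2+\frac\delta4+\frac2\ell\Big)N .$$
Hence $D\ge8r(1-r)-\delta$. ∎

**Proposition 8.** *Fix $0<\gamma\le1$ and $1/2\le\kappa<\sqrt{1-\gamma/2}$. Suppose that $\alpha\ge\alpha_0(\gamma,\kappa)$ and $\lambda\ge\max\{\alpha^{-\gamma},C_0/\alpha\}$. For each $t\in[L^{-2},2]$ and all large $N$,*
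$$\mathbb P(\tau(J)\ge t)\le e^{-\kappa tN}.$$

*Proof.* All $o(1)$ terms below are uniform in $t$ and $\lambda$. By Lemma 6, $\mathbb P(\rho(J)\ge L)\le e^{-3N}$, which is negligible. Suppose that $\rho(J)<L$ and $\tau(J)\ge t$. Put
$$\sigma=\frac{\pi t^2}{16\alpha^2},\qquad d_1=\frac{L^2}{\alpha^2},\qquad s_1=\frac{2L^3}{\alpha^2}.$$

The Hamming ball of radius $d_1N$ about $J$ has at most $e^{s_1N}$ points. Its complement contributes at most 1 to $z(J)$. So do the points of the ball with $n(J,J')>s_1N/\lambda$. Therefore at least $e^{\sigma N}-2$ points of the ball satisfy $n(J,J')\le s_1N/\lambda$.

Choose $\chi\in(2\kappa^2,2-\gamma)$ and put $m=\lfloor\alpha^\chi\rfloor$. Define $r<1/2$ by $S(r)=(1-1/L)\sigma$, so that $r=(1+o(1))\sigma/(2L)$. By Lemma 7, these points include $J_1,\dots,J_m$ with pairwise squared distances at least $8r(1-2r)N$. We bound the probability of this for a fixed separated tuple in the ball, and then sum over tuples.

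Let $q$ be the probability that some $J_i$ disagrees with $J$ on one issue. Write the limiting fields of $J$ and $J_i$ as $G$ and $a_iG-Y_i$. Here $G$ is standard Gaussian, $Y$ is a centered Gaussian vector independent of $G$, and $1-2d_1\le a_i\le1$. Moreover,
$$\mathbb EY_i^2\le4d_1,\qquad\mathbb E(Y_i-Y_j)^2\ge8r(1-2r)-4d_1^2=(1-o(1))8r\quad(i\ne j).$$

The Sudakov–Fernique inequality states that the expected maximum of a centered Gaussian vector does not decrease when all the variances of its increments increase. Compare $Y$ with independent variables of variance $(1-o(1))4r$. For $Y_*=\max\{0,Y_1,\dots,Y_m\}$ this gives
$$\mathbb EY_*\ge(1-o(1))\sqrt{8r\log m}=(1-o(1))\,2\sqrt{\chi\sigma}.$$
Gaussian tail bounds give $\mathbb EY_*^3=O((d_1L)^{3/2})=o(\sqrt\sigma)$. A disagreement occurs if $0<G<Y_*$, and also on the mirror image of this event. Thus
$$q\ge\sqrt{2/\pi}\,\big(\mathbb EY_*-\mathbb EY_*^3/6\big)-o_N(1),\qquad\text{so}\qquad\alpha q\ge(1-o(1))\sqrt{\chi/2}\;t .$$

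The number of presented issues on which some $J_i$ disagrees with $J$ is binomial with mean $Pq$. On the event under consideration it is at most
$$ms_1N/\lambda\le2L^3\alpha^{\chi+\gamma-2}N=o(1)\,tN .$$
By Chernoff's bound, this has probability at most $\exp[-(1-o(1))\sqrt{\chi/2}\,tN]$. There are at most $e^{ms_1N}=e^{o(1)tN}$ tuples. Since $\sqrt{\chi/2}>\kappa$, the proposition follows. ∎

Theorem 3 is now immediate. Its lower bound is Proposition 5 with $r=1/2$. For the upper bound, the cell of $J$ has at most $z(J)$ points. Apply Proposition 8 with $\lambda=1$, $\kappa$ close to 1 and $t$ slightly larger than $(\log2)/\kappa$, and sum over $J$.

*The matching upper bound:* We must now compare all other configurations with the unanimous ones, including those in which a single synapse differs.

**Proposition 9.** *Let $h\le K/4$, and let $\lambda=K/4$, $\gamma$, $\kappa$ and $\alpha$ satisfy the assumptions of Proposition 8. Let $0<\varepsilon<1$ and $y_0=6/(\varepsilon c_1)$. If $\alpha\ge\alpha_0(\gamma,\kappa,\varepsilon)$ and*
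$$x\le(1-\varepsilon)\kappa^2X(y),\tag{8}$$
*the society is unanimous. If also $y>y_0$, the common vector is $B^*$ with Gibbs probability tending to 1.*

*Proof.* The triangle inequality for $n$ and the bound $K/2-h\ge\lambda$ give
$$\beta E\ge\frac1M\sum_a\Big[g\,n(J_a,B^*)+\lambda\sum_bn(J_a,J_b)\Big].$$
Apply convexity of the exponential and sum over the configurations that are not unanimous. This yields
$$Z-Z_=\le\sum_Je^{-gn(J,B^*)}\big(z(J)^{M-1}-1\big).\tag{9}$$

Take a finite grid in $[L^{-2},2]$ that contains both endpoints and has mesh at most $1/\alpha$. By Proposition 8 and Markov's inequality, w.h.p.
$$\#\{J:r_J=r,\ \tau(J)\ge t\}\le N^2e^{N[S(r)-\kappa t]}\tag{10}$$
for all $r$ and all grid points $t$. A nonempty set in (10) must have $\kappa t\le S(r)+o_N(1)$. In particular, for every $J$,
$$\tau(J)<2,\qquad\tau(J)\le S(r_J)/\kappa+L^{-2}.\tag{11}$$

**Case $y\le y_0$.** Here $x\le X(y_0)$, and $g=y/\alpha\le1$ for large $\alpha$. By (9), it suffices to show that $\sum_J\nu(J)(z(J)^{M-1}-1)\to0$ in probability. We split the sum into three ranges.

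(a) Suppose $\rho(J)\le L^{-2}$. By (7), the terms with $\rho=0$ contribute $o_N(1)$. For $0<\rho\le L^{-2}$ and large $\alpha$,
$$M\psi(\rho/\alpha)=\frac{16x}\pi\rho^2\log\frac{e\alpha^2}{\rho^2}\le\frac{c_2\rho}2 .$$
By Lemma 6, the expected contribution of these terms is at most $2\sum_{k=1}^Ne^{-c_2\alpha\sqrt{kN}/2}$, which tends to zero.

(b) Suppose $\rho(J)>L^{-2}$ and $\tau(J)\le L^{-2}$. By Lemma 6, the expected contribution is at most $\exp[N(xL^{-4}-c_2L^{-2})]$. This tends to zero for large $\alpha$.

(c) Suppose $\tau(J)>L^{-2}$. Group the vectors by $r=r_J$ and by the largest grid point $t\le\tau(J)$. By (5), $N^{-1}\log Z_=\ge F(y)-2y/\sqrt\alpha-o_N(1)$. So by (5) and (10), each group contributes at most $\exp(N[\phi(t)+O_\varepsilon(\alpha^{-1/2})+o_N(1)])$, where
$$\phi(t)=S(r)-\kappa t+xt^2-y\theta(r)-F(y).$$
This function is convex, and $\phi(0)\le0$. By (8), the definition of $X$ and the bound $X\ge1$, we have $\phi(S(r)/\kappa)\le-\varepsilon S(r)^2$. For $0\le t\le S(r)/\kappa$, convexity gives
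$$\phi(t)\le-\varepsilon\kappa tS(r)\le-\varepsilon\kappa^2t^2 .$$
Every nonempty group therefore has $\phi(t)\le-\varepsilon/(4L^4)+o_N(1)$. For large $\alpha$ this outweighs the error $O_\varepsilon(\alpha^{-1/2})$. There are $O(N)$ groups, so their total tends to zero.

**Case $y>y_0$.** Now $y>\pi$, so $X(y)=y/A$. By Lemma 6 with $t=\alpha/\sqrt N$, w.h.p. $B^*$ has no rival. Hence $z(B^*)\to1$ and
$$g\,n(J,B^*)\ge c_1yN\sqrt{r_J}\qquad\text{for all }J.\tag{12}$$
We claim that w.h.p., for all $J\ne B^*$,
$$M\log z(J)\le(1-\varepsilon/2)\,g\,n(J,B^*)+o_N(1).\tag{13}$$

First let $r=r_J\ge L^{-2}$. Then $\theta(r)\ge2/(\pi L)$, and (11) gives $\tau(J)\le(1+o(1))\sqrt{A\theta(r)}/\kappa$. By (8),
$$M\log z(J)\le(1-\varepsilon+o(1))\,y\theta(r)N .$$
By (5), $g\,n(J,B^*)\ge(1-o(1))y\theta(r)N$. This proves (13) in this range.

Next let $0<r<L^{-2}$. By Lemma 6, w.h.p. every such $J$ has $\rho(J)\le3S(r)/c_2$, because the union bound is at most $\sum_{k=1}^{N-1}e^{-2NS(k/N)}\le1/N$. Since $r\le S(r)\le r\log(e/r)$ and $x\le y/A$,
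$$M\psi(\rho(J)/\alpha)\le CxLr^2\log^3(e/r)\le C'xLr^{3/2}\le C''y\sqrt r/L$$
with absolute constants. Together with (7) and (12), this proves (13) for large $\alpha$.

Finally, (9), (12) and (13) imply
$$1\le Z\le z(B^*)^{M-1}+2\sum_{k=1}^Ne^{(2-\varepsilon c_1y/2)\sqrt{kN}}=1+o_N(1).$$
The configuration in which every agent equals $B^*$ has weight 1, so its Gibbs probability tends to 1. ∎

To finish the proof of Theorem 1, let $\alpha\ge CT$ with $C$ large. There are two cases.

- If $h>K/4$, then $h\alpha\ge C_0$. Discarding the interaction gives $1\le Z\le z(B^*)^M$ with $\lambda=h$. By Lemma 6 the right side tends to 1, so all agents equal $B^*$.
- If $h\le K/4$, then $\lambda=K/4\ge(h+K)/5\ge C_0/\alpha$. Also $\alpha\ge3\alpha_*$, so $x\le X(y)/9$ by (2) and monotonicity. Proposition 9 applies with $\gamma=1$ and $\kappa=\varepsilon=1/2$. It also identifies the common vector when $hM\alpha\ge C$.

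To finish the proof of Theorem 2, note that $h=O(\alpha_*^{-3})$. For large $a_0$ we therefore have $K\ge\beta-h\ge\beta_0/2$ and $h\le K/4$. If $\alpha\ge(1+\varepsilon)\alpha_*$, then $x\le X(y)/(1+\varepsilon)^2$. Take $\kappa^2=1/(1+\varepsilon)$ and a sufficiently small $\gamma>0$. Since $\lambda\ge\beta_0/8$, Proposition 9 applies with $\varepsilon/(1+\varepsilon)$ in place of $\varepsilon$, once $a_0$ is large. ∎

*Discussion:* For binary synapses, the qualitative predictions of [1] about full consensus hold. At fixed $\beta>0$ and $H_0$, the consensus time stays bounded as $M\to\infty$ exactly when $H_0\ne1$. A large society with enough information follows $B$ if $H_0<1$ and $-B$ if $H_0>1$. At fixed $H\ne1$, the consensus time grows like $1/\beta$ as $\beta\to0$.

Every finite society reaches unanimity, even on the critical line. On the line $H_0=1$ of [1] there remains a field $h=\beta/M$. At fixed $\beta$, Theorem 2 then gives
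$$\alpha_d^\pm\sim\Big(\frac{\pi AM}{16\beta}\Big)^{1/3}\qquad(M\to\infty).$$
Moving to $H_0=M/(M-1)$ cancels this field and raises the time to $\frac14\sqrt{\pi M\log2}$, to leading order.

This last delay cannot be removed by cooling, because the lower bound uses only configurations with no interaction energy. At $H=1$, cooling leaves $Z_=$ unchanged and can only decrease $Z-Z_=$, so both bounds also hold at $\beta=\infty$. For large integer moments, the transition found by Weigt and Engel [6] therefore occurs at $M\sim16\alpha^2/(\pi\log2)$.

These results concern equilibrium on the complete graph. They do not address relaxation times of a dynamics, the intermediate time $\alpha_c$ of [1], or the exact value of the consensus time when $\alpha_*$ is bounded.

**References**

[1] J. Neirotti, *Consensus formation times in fully connected societies*, arXiv:1612.06588.

[2] E. Gardner and B. Derrida, J. Phys. A **22**, 1983 (1989).

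[3] G. Györgyi, Phys. Rev. A **41**, 7097 (1990).

[4] E. B. Baum and Y.-D. Lyuu, Neural Comput. **3**, 386 (1991).

[5] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019).

[6] M. Weigt and A. Engel, *Multifractality and percolation in the coupling space of perceptrons*, arXiv:cond-mat/9608092.

[7] C. Baldassi et al., Proc. Natl. Acad. Sci. USA **113**, E7655 (2016).

[8] G. Catania, A. Decelle and B. Seoane, Phys. Rev. E **109**, 065313 (2024).

[9] H. S. Seung, H. Sompolinsky and N. Tishby, Phys. Rev. A **45**, 6056 (1992).

[10] C. Baldassi, C. Lauditi, E. M. Malatesta, G. Perugini and R. Zecchina, Phys. Rev. Lett. **127**, 278301 (2021).

[11] D. Barbier, A. El Alaoui, F. Krzakala and L. Zdeborová, *On the atypical solutions of the symmetric binary perceptron*, J. Phys. A **57** (2024).

[12] B. Aubin, W. Perkins and L. Zdeborová, *Storage capacity in symmetric binary perceptrons*, arXiv:1901.00314.

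[13] M. Talagrand, *Intersecting random half cubes*, Random Struct. Algorithms **15**, 436 (1999).

[14] D. J. Kleitman, J. Combin. Theory **1**, 209 (1966).
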